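# How small and how large can the subspace be? Exact sample exponents and an exponential cost of reuse for ASTRO-DF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shashaani, Cartis and Dzahini recently analyzed the adaptive sampling trust-region method ASTRO-DF in random subspaces, with the model's replications reused at the trial point. Their bounds lose a power of $\epsilon$ when the subspace dimension $p$ is fixed, and they require a sample-size inflation of order $p$. We determine when these losses belong to the algorithm, under their smoothness and noise assumptions.

Let the sketches be bounded and identically distributed, and let $\beta$ be the largest probability that a sketch annihilates a fixed nonzero vector. For $\beta$ below an explicit threshold $\beta_c$, the worst-case almost sure sample exponent is exactly $\max\{4,2+4/\theta\}$. Here $\theta$ is the positive root of $\beta\gamma_{dec}^{-\theta}+(1-\beta)\gamma_{inc}^{-\theta}=1$ (infinite if $\beta=0$), and $\gamma_{inc},\gamma_{dec}$ are the radius update factors. For finitely valued sketches with $\beta=\beta_c$, every tolerance is reached, but the worst case takes $\exp(\epsilon^{-2+o(1)})$ samples. The expected sample count is $\widetilde O(\epsilon^{-4})$ if $\theta>2$ and can be infinite otherwise.

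For large $p$, with orthonormal sketches and parameters independent of $p$, we exhibit a quadratic with Gaussian noise on which a fixed small tolerance takes $\exp(\Omega(p^{1/(1+\epsilon_\lambda)}))$ iterations with high probability. Here $1+\epsilon_\lambda$ is the power of the logarithmic inflation. On the same problem, one random direction per iteration gives a polynomial iteration count, and so does the full-space method with fresh replications in its acceptance test.

## 1 Introduction

The problem of interest is

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\mathbb E[F(x,\xi)],$$

where $f$ is smooth and bounded below, and only values of $F$ can be observed. One replication $\xi$ may be used at several points.

The method of Dzahini, Shashaani and Cartis [I] and Shashaani, Cartis and Dzahini [II] builds a model in the range of a random matrix $Q_k\in\mathbb R^{d\times p_k}$, the sketch. At radius $\Delta_k$ it draws on the order of $\lambda_k\Delta_k^{-2}$ replications, where $\lambda_k=\lambda_0(\log(k+2))^{1+\epsilon_\lambda}$. It then tests its step on those same replications. We call the two papers Part I and Part II. We write $T_\epsilon$ and $W_\epsilon$ for the numbers of iterations and oracle calls made before $\|\nabla f\|\le\epsilon$.

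Part II proves $W_\epsilon=\widetilde O(\epsilon^{-4})$ almost surely when $p_k$ grows, and $W_\epsilon=\widetilde O(\epsilon^{-4-O(1/p)})$ when $p$ is fixed and large enough. Its accuracy guarantee starts only once $\lambda_k$ exceeds a multiple of $p_k$. It leaves open whether the algorithm needs that condition, whether expected bounds hold for growing $p_k$, and why small subspaces are preferred in practice.

**Two ways for a subspace to have the wrong size.** A small subspace may be orthogonal to the gradient. The algorithm then shrinks a radius that was not too large, and the next iteration costs more. Suppose this happens with probability $\beta$. Put $a=\log\gamma_{inc}$, $b=\log(1/\gamma_{dec})$ and

$$m(s)=\beta e^{bs}+(1-\beta)e^{-as},\qquad \beta_2=\frac{1-e^{-2a}}{e^{2b}-e^{-2a}},\qquad \beta_c=\frac a{a+b}.\tag{1}$$

For $0<\beta<\beta_c$, let $\theta$ be the unique positive root of $m(\theta)=1$. Set $\theta=\infty$ at $\beta=0$ and $\theta=0$ at $\beta=\beta_c$. The root decreases continuously in $\beta$ and equals $2$ at $\beta_2$. When $\theta<2$, a few very small radii can account for most of the cost of a run.

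A large subspace causes a different problem. The noise in the model gradient can have norm of order $\Delta_k\sqrt{p_k/\lambda_k}$. A step that follows this noise does decrease the sample average from which it was computed. A test on the same replications accepts it, so the radius does not shrink and the sample stays too small.

### 1.1 Related work

ASTRO-DF was introduced in [13], and its complexity with common random numbers was studied in [8]. The threshold $\beta_c$ is familiar from trust-region methods with random models [2, 7]. Comparison of the radius with a random walk underlies [3].

The closest earlier work on the cost of small radii, apart from Parts I and II, is by Jin, Scheinberg and Xie [11]. They couple the step size to a reflected walk and derive upper bounds on the total sample size. We use this coupling idea in both directions.

Huang and Zhang [9] prove nonconvergence results for probabilistic direct search through random series, and Theorem 7.1(iii) is an analogue for the present method. The role of the root $\theta$ in the tails of excursions and exponential sums is classical [6, 10]. So is the optimistic bias of a minimized sample average [12]. We know of no earlier matching lower bounds for the sample count of this method, nor of a lower bound on its burn-in under reuse.

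### 1.2 Contributions

*Exact almost sure rates.* Table 1 covers every regime of $\beta$. The upper bounds assume that misalignment has probability at most $\beta$ (Theorem 6.2). The lower bounds assume that some fixed vector is annihilated with probability at least $\beta$ (Theorem 7.1). They hold on a convex function, for every admissible noise and subproblem solver. For Rademacher, hashing and coordinate sketches, the two assumptions hold with the same $\beta$.

**Table 1.** Worst cases, with $\Lambda_\epsilon=(\log(1/\epsilon))^{1+\epsilon_\lambda}$. No $o(\cdot)$ entry can be improved by a prescribed factor tending to zero.

| regime | $T_\epsilon$, almost surely | $W_\epsilon$, almost surely | $\mathbb E W_\epsilon$ |
|---|---|---|---|
| $\beta<\beta_2$ | $o(\epsilon^{-2})$ | $o(\Lambda_\epsilon\epsilon^{-4})$ | $\widetilde O(\epsilon^{-4})$ |
| $\beta=\beta_2$ | $o(\epsilon^{-2})$ | $o(\Lambda_\epsilon\epsilon^{-4}\log(1/\epsilon))$ | $\infty$ |
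| $\beta_2<\beta<\beta_c$ | $o(\epsilon^{-2})$ | $o(\Lambda_\epsilon\epsilon^{-2-4/\theta})$ | $\infty$ |
| $\beta=\beta_c$ | $o(\epsilon^{-4})$ | $\exp(o(\epsilon^{-2}))$ | $\infty$ |
| $\beta>\beta_c$ | $\infty$ | $\infty$ | $\infty$ |

*Expected bounds with a growing subspace.* For $\beta<\beta_2$, Theorem 6.3 allows any nondecreasing $p_k=O(\log k)$. For Haar sketches it gives $\mathbb EW_\epsilon=\widetilde O(d^2\epsilon^{-4})$, including when $p_k=1$.

*The cost of reuse.* Theorem 8.1 gives a problem with dimension-free constants on which, for orthonormal sketches, the method misses a fixed small tolerance for as long as $\lambda_k$ is below a multiple of $p_k$. The exceptional probability per iteration is exponentially small in $p_k$. With parameters independent of $p$, this makes the exponential burn-in of Part II necessary, up to the constant in its exponent.

All lower bounds concern this algorithm. They are not lower bounds for arbitrary methods.

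### 1.3 Relation to Parts I and II

Part I takes $\gamma_{inc}\gamma_{dec}=1$. It obtains $T_\epsilon=O(\epsilon^{-2})$ when favorable iterations have probability above $1/2$. Its Assumption 2.2 amounts to $\theta>2/(1-\epsilon_\lambda)$, and under it Part I obtains $W_\epsilon=O(\epsilon^{-4}\log^2(1/\epsilon))$ almost surely. Table 1 shows that some condition linking the sketch to the update factors is unavoidable, and identifies the exact one.

For $\gamma_{inc}=2$ and $\gamma_{dec}=1/2$, Theorem 8.3 of Part II gives a rate only when $\beta<1/(32e)$, and its exponent always exceeds $4$. The exact exponent is $4$ up to $\beta=1/5$ and is finite for all $\beta<1/2$. Our upper bounds also dispense with the fourth noise moment assumed in Part II.

### 1.4 Notation

We write $\wedge$ and $\vee$ for minimum and maximum, $x^+=x\vee0$ and $\log^+x=\log(x\vee1)$. Unnumbered constants $c,C>0$ are deterministic and may change between lines. They may depend on the algorithm's scalar parameters, the constants of Assumptions 1 and 2, $f(x_0)-\inf f$, $\beta$ and $k_0$. They depend on $d$ or on the alignment level $\alpha$ only where we say so.

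## 2 The algorithm

We restate Algorithm 1 of Part II. Its parameters are $0<\Delta_0<\Delta_{\max}$, $\eta,\epsilon_\lambda\in(0,1)$, $\mu,\sigma_0,\kappa_s,\lambda_0>0$, $\kappa_H\ge1$ and $\gamma_{inc}>1>\gamma_{dec}>0$. The dimensions $1\le p_k\le d$ are deterministic and nondecreasing. Starting from $X_0=x_0$, iteration $k$ has five steps.

1. Draw $Q_k\in\mathbb R^{d\times p_k}$ independently of the past and of all replications.
2. Evaluate the design points $X_k$ and $X_k\pm\Delta_kQ_ke_i$, $i\le p_k$, on one new stream $\xi_{k,1},\xi_{k,2},\dots$. Let $\hat\sigma_k^2(n)$ be the largest of their sample variances, with divisor $n$. Stop at
$$N_k=\min\{n\ge1:\ \sigma_0^2\vee\hat\sigma_k^2(n)\le n\kappa_s^2\Delta_k^2/\lambda_k\}.\tag{2}$$
3. Write $\bar F_k(s)=N_k^{-1}\sum_{j\le N_k}F(X_k+Q_ks,\xi_{k,j})$. Form $\hat M_k(s)=\hat G_k^\top s+\frac12s^\top\hat H_ks$, where
$$[\hat G_k]_i=\frac{\bar F_k(\Delta_ke_i)-\bar F_k(-\Delta_ke_i)}{2\Delta_k}.$$
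The matrix $\hat H_k$ is diagonal. Its entries are the second difference quotients, clipped to $[-\kappa_H,\kappa_H]$.
4. Compute from the model a step $\hat S_k$ with $\|\hat S_k\|\le\Delta_k$.
5. Declare success if $\bar F_k(0)-\bar F_k(\hat S_k)\ge-\eta\hat M_k(\hat S_k)$ and $\mu\|\hat G_k\|\ge\Delta_k$. After a success, set $X_{k+1}=X_k+Q_k\hat S_k$ and $\Delta_{k+1}=\gamma_{inc}\Delta_k\wedge\Delta_{\max}$. Otherwise set $X_{k+1}=X_k$ and $\Delta_{k+1}=\gamma_{dec}\Delta_k$.

Rule (2) implies

$$N_k\ge\sigma_0^2\lambda_k/(\kappa_s^2\Delta_k^2).\tag{3}$$

Let $\mathcal F_{k-1}$ be the information available before iteration $k$, and set

$$\Gamma_k=\min_{j\le k}\|\nabla f(X_j)\|,\qquad T_\epsilon=\inf\{k:\Gamma_k\le\epsilon\},\qquad W_\epsilon=\sum_{k<T_\epsilon}(2p_k+2)N_k.$$

## 3 Assumptions

The first two assumptions come from Part II and are in force throughout.

**Assumption 1 (steps and sketches).** There are $\kappa_Q<\infty$ and $\kappa_{fcd}\in(0,1]$ such that $\|Q_k\|\le\kappa_Q$ and

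$$-\hat M_k(\hat S_k)\ge\tfrac12\kappa_{fcd}\|\hat G_k\|\Bigl(\frac{\|\hat G_k\|}{\|\hat H_k\|\vee1}\wedge\Delta_k\Bigr).$$

**Assumption 2 (objective and noise).** The function $f$ is bounded below and $\nabla f$ is $\kappa_{Lg}$-Lipschitz. The error $E(x,\xi)=F(x,\xi)-f(x)$ is almost surely continuous in $x$ and has variance at most $v_F$. There are $b_D,\sigma_D>0$ such that, for $\|x-y\|\le\kappa_Q\Delta_{\max}$ and integers $n\ge2$,

$$\mathbb E|E(x,\xi)-E(y,\xi)|^n\le\tfrac12n!\,b_D^{n-2}\sigma_D^2\|x-y\|^n.$$

The next assumption serves the upper bounds, and the one after it serves the lower bounds.

**Assumption 3 (alignment).** There are $\alpha\in(0,1]$ and $k_0$ such that $\mathbb P(\|Q_k^\top v\|<\alpha)\le\beta$ for all unit vectors $v$ and all $k\ge k_0$.

**Assumption 4 (a missed direction).** There is a unit vector $v$ such that $\mathbb P(Q_k^\top v=0)\ge\beta$ for all $k$.

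Call iteration $k$ *misaligned* if $\|Q_k^\top\nabla f(X_k)\|<\alpha\|\nabla f(X_k)\|$. Under Assumption 3, this has probability at most $\beta$ given $\mathcal F_{k-1}$, for $k\ge k_0$.

### 3.1 Sketch ensembles

**Proposition 3.1 (the two assumptions meet).** Suppose every $Q_k$ has the law of $Q$, and put $\beta_*=\sup_{\|v\|=1}\mathbb P(Q^\top v=0)$. Assumption 4 holds with $\beta=\beta_*$. Assumption 3 holds with every $\beta>\beta_*$, and also with $\beta=\beta_*$ if $Q$ takes finitely many values.

*Proof.* Let $q(\alpha)=\sup_{\|v\|=1}\mathbb P(\|Q^\top v\|<\alpha)$. This is nondecreasing and at least $\beta_*$. By compactness there are $\alpha_n\downarrow0$ and unit vectors $v_n\to v$ with $\mathbb P(\|Q^\top v_n\|<\alpha_n)\ge q(\alpha_n)-1/n$. If infinitely many of these events occur, then $Q^\top v=0$. The reverse Fatou lemma gives

$$\beta_*\le\lim_nq(\alpha_n)\le\mathbb P(Q^\top v=0)\le\beta_*.$$

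If $Q$ takes finitely many values, so does $q$, and the limit is attained. ∎

Three families illustrate the proposition.

- *Independent rows.* Let $d\ge2$, and let the rows be independent and uniform on a set of $n$ vectors. Conditioning on all rows but one with $v_i\ne0$ gives $\mathbb P(Q^\top v=0)\le1/n$. Equality holds for $v\propto e_1-e_2$. Thus $\beta_*=2^{-p}$ for Rademacher sketches, and $\beta_*=1/(2p)$ for hashing with one signed entry per row.
- *Coordinates.* Selecting $p$ distinct coordinates uniformly gives $\beta_*=1-p/d$.
- *Haar columns.* Here $\beta_*=0$. A uniform unit vector $u$ satisfies $\mathbb P(|u^\top v|<t/\sqrt d)\le t$. Hence Assumption 3 holds for every $\beta\in(0,1)$ and every schedule $p_k$, with $\alpha=\beta/\sqrt d$ and $k_0=0$.

## 4 Accuracy and sample size

Put $c_0=\frac{\eta\kappa_{fcd}}{2\mu}\bigl(1\wedge\frac1{\mu\kappa_H}\bigr)$ and fix $\kappa\in(0,c_0/2]$. We take $\kappa=c_0/2$ except in Section 7. With $\bar E_k(s)=\bar F_k(s)-f(X_k+Q_ks)$, define

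$$\mathcal U_k=\Bigl\{\sup_{\|s\|\le\Delta_k}|\bar E_k(s)-\bar E_k(0)|\le\kappa\Delta_k^2\Bigr\}.$$

The following lemma collects what we use from Part II.

**Lemma 4.1 (from [II]).** There are $r,c_1>0$, depending on $\kappa$ but not on $d$ or $p_k$, with these properties.

(i) If $\lambda_k\ge2p_k/r$, then $\mathbb P(\mathcal U_k^c\mid\mathcal F_{k-1})\le e^{-r\lambda_k/2}$.

(ii) On $\mathcal U_k$, a success decreases $f$ by at least $c_0\Delta_k^2/2$.

(iii) On $\mathcal U_k$, the iteration succeeds if $\Delta_k\le c_1p_k^{-1/2}\|Q_k^\top\nabla f(X_k)\|$.

Item (i) is Theorem 4.7 of [II]. Item (ii) is the first step in the proof of its Lemma 6.1, and item (iii) combines its Lemmas 5.2 and 6.2. The last two items use the inequality in $\mathcal U_k$ only at the design points and the trial point.

Let $K$ be the least index such that $\mathcal U_k$ holds for all $k\ge K$. Since $p_k\le d$ and $e^{-r\lambda_k/2}$ decays faster than any power of $k$, all moments of $K$ are finite. If $p_k\le c_p\log(k+2)$, they have bounds that depend on $c_p$ but not on $d$.

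**Lemma 4.2 (squared radii).** $\sum_k\Delta_k^2\le C(1+K)^2$.

*Proof.* We have $\|X_K-x_0\|\le K\kappa_Q\Delta_{\max}$ and $\|\nabla f(x_0)\|^2\le2\kappa_{Lg}(f(x_0)-\inf f)$. Smoothness gives $f(X_K)-\inf f\le C(1+K)^2$. By Lemma 4.1(ii), the sum of $\Delta_k^2$ over successes is at most $K\Delta_{\max}^2+2(f(X_K)-\inf f)/c_0$. To finish, sum the inequality

$$\Delta_{k+1}^2\le\gamma_{dec}^2\Delta_k^2+\gamma_{inc}^2\Delta_k^2\,\mathbf 1\{k\text{ succeeds}\}.\qquad∎$$

The next proof is a classical argument from sequential estimation; compare [4].

**Lemma 4.3 (mean sample size).** $\mathbb E[N_k\mid\mathcal F_{k-1}]\le Cp_k\lambda_k\Delta_k^{-2}$.

*Proof.* Condition also on $Q_k$. Let $U_j$ be $\sigma_0^2$ plus the sum of $E(x,\xi_{k,j})^2$ over the design points $x$. The $U_j$ are i.i.d. with mean $\bar u\le\sigma_0^2+(2p_k+1)v_F$, and $\sigma_0^2\vee\hat\sigma_k^2(n)\le n^{-1}\sum_{j\le n}U_j$.

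Put $t=\kappa_s^2\Delta_k^2/\lambda_k$ and $N'=N_k\wedge n$. Either $N'=1$ or the criterion in (2) fails at $N'-1$. In both cases $t(N'-1)^2\le\sum_{j\le N'}U_j$. Wald's identity and Jensen's inequality give $t(\mathbb EN'-1)^2\le\bar u\,\mathbb EN'$, so $\mathbb EN'\le2+\bar u/t$. Let $n\to\infty$, and note that $t$ is bounded above. ∎

## 5 Excursions of the comparison walk

Let $\zeta_0,\zeta_1,\dots$ be i.i.d., equal to $b$ with probability $\beta$ and to $-a$ otherwise. Define

$$\Sigma_n=\sum_{k<n}\zeta_k,\qquad R_0=0,\qquad R_{n+1}=(R_n+\zeta_n)^+.$$

We attach this walk to the algorithm as follows. Suppose events $\mathcal B_k\in\mathcal F_k$ have probability at most $\beta$ given $\mathcal F_{k-1}$. Using one extra uniform variable per iteration, enlarge them to events of conditional probability exactly $\beta$, and set $\zeta_k=b$ on those events. Then $\zeta_k$ is independent of $\mathcal F_{k-1}$. If the conditional probabilities are at least $\beta$, shrink the events instead. The extra variables are included in the filtration.

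For $0<\beta\le\beta_c$ we have $\liminf_n\Sigma_n=-\infty$, and the zeros of $R$ divide it into i.i.d. excursions. For the first excursion put

$$L=\min\{n\ge1:\Sigma_n\le0\},\quad H=\max_{0\le n<L}\Sigma_n,\quad Y=\sum_{0\le n<L}e^{2\Sigma_n},\quad V=\sum_{0\le n<L}e^{-\Sigma_n}.$$

These will measure its duration, depth, sampling cost and distance traveled.

**Lemma 5.1 (occupation).** For $0<\beta\le\beta_c$ and $x\ge0$,

$$\mathbb E\,\#\{n<L:\Sigma_n\in[x,x+1)\}\le\beta^{-1}\lceil1/b\rceil e^{-\theta x}.$$

*Proof.* Call $n\ge0$ a record time if $\Sigma_n>\Sigma_j$ for all $j<n$. Reversing the first $n$ increments shows that the left side is the expected number of record times with value in $[x,x+1)$. Multiplied by $\beta$, it becomes the expected number of such times that also have $\zeta_n=b$.

The values at the latter times are at least $b$ apart, so there are at most $\lceil1/b\rceil$ of them. There are none unless $\sup_n\Sigma_n\ge x$. That event has probability at most $e^{-\theta x}$, by the maximal inequality for the martingale $e^{\theta\Sigma_n}$. ∎

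For $\theta>0$, define an increasing function $\psi$ by $\psi(0)=0$ and

$$\psi(t)=\begin{cases}t^2,&\theta>2,\\ t^2/\log(e+1/t),&\theta=2,\\ t^{4/\theta},&\theta<2.\end{cases}\tag{4}$$

**Lemma 5.2 (one excursion).** Let $0<\beta\le\beta_c$. Then $\mathbb EV<\infty$. Moreover, for $y\ge1$ and $t\ge0$:

(i) If $\beta<\beta_c$, then $\mathbb EL<\infty$, $\ \mathbb E[1\wedge\psi(t)Y]\le Ct^2$ and $\mathbb P(Y>y)\ge cy^{-\theta/2}$.

(ii) If $\beta=\beta_c$, then $cy^{-1/2}\le\mathbb P(L>y)\le Cy^{-1/2}$ and $c/y\le\mathbb P(H>y)\le C/y$.

*Proof.* Summing Lemma 5.1 over integers $x\ge0$ bounds $\mathbb EV$, and also $\mathbb EL$ when $\theta>0$. For $\theta>0$ it further gives

$$\mathbb E[1\wedge uY]\le\mathbb E\sum_{n<L}(1\wedge ue^{2\Sigma_n})\le C\sum_{x\ge0}e^{-\theta x}(1\wedge ue^{2x}).$$

Split the sum at $e^{2x}=1/u$. In the three cases of (4), it is at most $Cu$, $Cu\log(e+1/u)$ and $Cu^{\theta/2}$. Substituting $u=\psi(t)$ gives $Ct^2$.

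For $h\ge b$, let $q=\mathbb P(H>h\mid\zeta_0=b)$, so that $\mathbb P(H>h)=\beta q$. Start the walk at $b$ and stop it on leaving $(0,h]$. It stops in $(-a,0]$ or in $(h,h+b]$.

If $\theta>0$, optional stopping gives $e^{\theta b}\le1+qe^{\theta(h+b)}$. Since $Y\ge e^{2H}$, this completes (i).

If $\theta=0$, the walk is a martingale, so $qh-a\le b\le q(h+b)$. This gives the bounds for $H$. The bounds for $L$ are the classical estimate for the first ladder epoch of a nondegenerate centered walk with finite variance [5, XII.7 and XVIII.5]. ∎

## 6 Complexity: upper bounds

Assumption 3 holds in this section. Call iteration $k$ *favorable* if $\mathcal U_k$ holds and $k$ is not misaligned. Set

$$c_2=c_1\wedge\frac{\Delta_0}{\gamma_{inc}(1+\Gamma_0)},\qquad B_k=c_2\alpha p_k^{-1/2}\Gamma_k,\qquad\Phi_k=\log^+\frac{\gamma_{dec}B_k}{\Delta_k}.$$

Then $B_k$ is nonincreasing, $\Phi_0=0$, and

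$$\Delta_k\ge\gamma_{dec}B_ke^{-\Phi_k}.\tag{5}$$

**Lemma 6.1 (depth and counting).**

(i) Always $\Phi_{k+1}\le\Phi_k+b$. If $k$ is favorable, then $\Phi_{k+1}\le(\Phi_k-a)^+$.

(ii) Let $J_n$ count the misaligned iterations before $n$. If $\epsilon\le1$ and $n\le T_\epsilon$, then

$$\beta_cn\le J_n+C(1+K)^2p_n(\alpha\epsilon)^{-2}.$$

*Proof.* The first claim follows from $\Delta_{k+1}\ge\gamma_{dec}\Delta_k$. The same inequality gives $\Phi_{k+1}=0$ whenever $\Delta_k>B_k$. A favorable iteration with $\Delta_k\le B_k$ succeeds by Lemma 4.1(iii). It multiplies the radius by exactly $\gamma_{inc}$, because $\gamma_{inc}B_k\le\Delta_0$. This proves (i).

For (ii), let $x$ be the number of $k<n$ that are unfavorable or have $\Delta_k>B_k$. Since $B_k\ge c_2\alpha\epsilon p_n^{-1/2}$ for $k<n$,

$$x\le K+J_n+p_n(c_2\alpha\epsilon)^{-2}\sum_k\Delta_k^2.$$

Every other iteration expands the radius by $\gamma_{inc}$, so $a(n-x)-bx\le\log(\Delta_{\max}/\Delta_0)$. Now apply Lemma 4.2. ∎

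### 6.1 Along almost every path

**Theorem 6.2 (almost sure rates).** Let Assumptions 1–3 hold with $0<\beta\le\beta_c$. Almost surely, as $\epsilon\downarrow0$:

(i) If $\beta<\beta_c$, then $T_\epsilon=o(\epsilon^{-2})$ and $W_\epsilon=o\bigl(\Lambda_\epsilon/(\epsilon^2\psi(\epsilon))\bigr)$.

(ii) If $\beta=\beta_c$, then $T_\epsilon=o(\epsilon^{-4})$ and $\log^+W_\epsilon=o(\epsilon^{-2})$.

*Proof.* Constants in this proof may depend on $d$ and $\alpha$. We use two facts about series. First, a nonnegative adapted series converges almost surely on the event that the series of its conditional means converges. Second, let $\chi$ be increasing and continuous with $\chi(0)=0$, and let $x_k\ge0$. Dominated convergence gives

$$\sum_k\chi(\Gamma_k)x_k<\infty\quad\Longrightarrow\quad\chi(\epsilon)\sum_{k<T_\epsilon}x_k\to0.\tag{6}$$

*Comparison.* Couple the walk so that $\zeta_k=b$ at every misaligned $k\ge k_0$. For $k\ge K_1=K\vee k_0$, Lemma 6.1 gives $\Phi_{k+1}\le(\Phi_k+\zeta_k)^+$. By induction,

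$$\Phi_k\le R_k\vee(\Phi_{K_1}+\Sigma_k-\Sigma_{K_1}).$$

Since $\liminf\Sigma_k=-\infty$, we have $\Phi_k\le R_k$ at some index beyond $K_1$, and the recursion preserves this inequality. By (5),

$$\Gamma_k\le C\Delta_ke^{R_k}\quad\text{for all large }k.\tag{7}$$

Let $\tau_0<\tau_1<\cdots$ be the zeros of $R$. From (7) and Lemma 4.2,

$$\sum_i\Gamma_{\tau_i}^2<\infty.\tag{8}$$

The variable $\Gamma_{\tau_i}$ is known before iteration $\tau_i$. The variables $L_i,H_i,Y_i$ of the excursion starting there are independent of that past.

*(i).* Lemma 5.2(i), (8) and the first fact give $\sum_i\Gamma_{\tau_i}^2L_i<\infty$ and $\sum_i(1\wedge\psi(\Gamma_{\tau_i})Y_i)<\infty$. The truncation at $1$ is therefore active only finitely often. As $\Gamma_k$ is nonincreasing,

$$\sum_k\Gamma_k^2<\infty,\qquad\sum_k\psi(\Gamma_k)e^{2R_k}<\infty.$$

The first series and (6) give the iteration bound. The second and (7) give $\sum_k\Gamma_k^2\psi(\Gamma_k)\Delta_k^{-2}<\infty$. By Lemma 4.3 and the first fact again,

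$$\sum_k\Gamma_k^2\psi(\Gamma_k)N_k/\lambda_k<\infty.$$

Apply (6), using $p_k\le d$ and $\lambda_{T_\epsilon}=O(\Lambda_\epsilon)$.

*(ii).* Lemma 5.2(ii) implies $\mathbb E[1\wedge t^4L]\le Ct^2$. The same reasoning yields $\sum_k\Gamma_k^4<\infty$, and hence $T_\epsilon=o(\epsilon^{-4})$.

For $\delta>0$, the event $\Gamma_{\tau_i}^2H_i>\delta$ has conditional probability at most $C\Gamma_{\tau_i}^2/\delta$. By (8) it occurs finitely often. Thus $\Gamma_k^2R_k\to0$, and so $\max_{k<T_\epsilon}R_k=o(\epsilon^{-2})$.

Finally, Lemma 4.3, Markov's inequality and Borel–Cantelli give $N_k\le k^2\lambda_k\Delta_k^{-2}$ for all large $k$. With (7), this bounds $W_\epsilon$ by a power of $1/\epsilon$ times $\exp(o(\epsilon^{-2}))$. ∎

### 6.2 In expectation

**Theorem 6.3 (expected rates with growing dimension).** Let Assumptions 1–3 hold with $\beta<\beta_2$, and suppose $p_k\le c_p\log(k+2)$. For $\epsilon\le1/2$ and $\nu=(\alpha\epsilon)^{-2}$,

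$$\mathbb ET_\epsilon\le C\nu\log\nu,\qquad\mathbb EW_\epsilon\le C\nu^2(\log\nu)^6.$$

The constant depends on $c_p$, but not on $d$, $\alpha$ or $\epsilon$.

*Proof.* Azuma's inequality gives $\mathbb P(J_n\ge(\beta+\beta_c)n/2)\le Ce^{-cn}$. Combine this with Lemma 6.1(ii) and the moments of $K$. For every $j\ge1$ we obtain

$$\mathbb P(T_\epsilon>k)\le C_j\Bigl(1\wedge\frac{\nu\log(k+2)}{k+1}\Bigr)^j.\tag{9}$$

Summing with $j=2$ gives the first bound.

Next we use a moment contraction, as in [I, Lemma 2.2]. Choose $\beta'\in(\beta,\beta_2)$ and $q>1$ such that $\rho=\beta'e^{2qb}+(1-\beta')e^{-2qa}<1$. Beyond an index that does not depend on $d$, an iteration is unfavorable with conditional probability at most $\beta'$. There Lemma 6.1(i) gives

$$\mathbb E[e^{2q\Phi_{k+1}}\mid\mathcal F_{k-1}]\le\rho\,e^{2q\Phi_k}+1.$$

Since $\Phi_k\le bk$, it follows that $\sup_k\mathbb Ee^{2q\Phi_k}\le C$. Lemma 4.3, (5) and Hölder's inequality now give

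$$\mathbb EW_\epsilon\le C\nu\sum_kp_k^3\lambda_k\,\mathbb E\bigl[e^{2\Phi_k}\mathbf 1\{k<T_\epsilon\}\bigr]\le C\nu\sum_kp_k^3\lambda_k\,\mathbb P(T_\epsilon>k)^{1-1/q}.$$

Use (9) with $j(1-1/q)\ge2$ and split the sum at $k=\nu\log\nu$. Each part is at most $C\nu(\log\nu)^{5+\epsilon_\lambda}$. ∎

## 7 Small subspaces: matching lower bounds

Let $(\delta_j)_{j\ge1}$ be any summable sequence with $j^{-2}\le\delta_j\le1$. Put $s_1=0$ and $s_{j+1}=s_j+2^j\delta_j$. Let $\phi'$ equal $-1/2$ on $(-\infty,0]$, satisfy $\phi'(s_j)=-2^{-j}$, and be linear between consecutive $s_j$. Since $\int_0^\infty|\phi'|\le\sum_j\delta_j$, we may normalize $\phi(\infty)=0$. With $v$ from Assumption 4, define

$$f(x)=\phi\bigl(v^\top(x-x_0)\bigr).\tag{10}$$

This function is positive and convex, and its infimum is not attained. Its gradient is $1$-Lipschitz, because the slope of $\phi'$ on $[s_j,s_{j+1}]$ is at most $j^24^{-j}/2$.

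**Theorem 7.1 (lower bounds).** Let Assumptions 1 and 4 hold with $\beta\in[0,1)$. Run the algorithm on (10) with any noise satisfying Assumption 2, and put $\epsilon_j=2^{-j-1}$.

(i) If $\beta<\beta_c$, then almost surely, for all large $j$,
$$T_{\epsilon_j}\ge c\,\delta_j^2\epsilon_j^{-2},\qquad W_{\epsilon_j}\ge c\,\delta_j^{2+6/\theta}\frac{\Lambda_{\epsilon_j}}{\epsilon_j^2\psi(\epsilon_j)}.$$

(ii) If $\beta=\beta_c$, then almost surely, for all large $j$,
$$T_{\epsilon_j}\ge c\,\delta_j^6\epsilon_j^{-4},\qquad\log W_{\epsilon_j}\ge c\,\delta_j^3\epsilon_j^{-2}.$$

(iii) If $\beta>\beta_c$, then $\inf_k\|\nabla f(X_k)\|>0$ almost surely.

(iv) If $\beta\ge\beta_2$ and the error $E(x,\xi)$ does not depend on $x$, then $\mathbb EW_\epsilon=\infty$ for all sufficiently small $\epsilon$.

*Proof.* Take $\kappa=(c_0/2)\wedge(2\mu\sqrt d)^{-1}$ in the definitions of $\mathcal U_k$ and $K$. Write $t_k=v^\top(X_k-x_0)$ and $\varrho=\kappa_Q\Delta_{\max}$.

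*Which iterations can succeed.* On $\mathcal U_k$, the noise contributes at most $\kappa\Delta_k$ to each coordinate of $\hat G_k$. Since $|\phi'|$ is nonincreasing, the mean value theorem gives

$$\|\hat G_k\|\le\|Q_k^\top v\|\,|\phi'(t_k-\varrho)|+\Delta_k/(2\mu).$$

A success at $k\ge K$ therefore requires

$$\Delta_k\le2\mu\|Q_k^\top v\|\,|\phi'(t_k-\varrho)|.\tag{11}$$

Couple the walk so that $\zeta_k=b$ implies $Q_k^\top v=0$. Then (11) gives $\Delta_{k+1}\le\Delta_ke^{-\zeta_k}$ for $k\ge K$. Also, $t_k$ is nondecreasing from $K$ on, by Lemma 4.1(ii).

*Crossing one interval.* Let $A_j=\inf\{k:t_k\ge s_j\}$, so that $A_{j+1}=T_{\epsilon_j}$. Steps have length at most $\varrho$, so $A_j\ge s_j/\varrho\ge c\,2^jj^{-2}$ for $j\ge2$. In particular $A_j>K$ for all large $j$, and $\lambda_k\ge c\Lambda_{\epsilon_j}$ for $k\ge A_j$.

For each $j$, let $\Sigma$ and $R$ now denote the walks with increments $\zeta_{A_j},\zeta_{A_j+1},\dots$. They have the law of Section 5, since $\{A_j=k\}\in\mathcal F_{k-1}$. On $\{A_j=\infty\}$ the claims (i)–(iii) are immediate, and we use an independent copy of the walk there.

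Take $j$ so large that both intervals adjacent to $s_j$ have length at least $2\varrho$, and suppose $K<A_j<\infty$. For $k\ge A_j-1$ we have $t_k-\varrho\ge s_{j-1}$. By (11), any success at such an index leaves a radius at most

$$\bar\Delta_j=4\mu\kappa_Q\gamma_{inc}2^{-j}.$$

Iteration $A_j-1$ is a success, and failures shrink the radius. Hence $\Delta_k\le\bar\Delta_j$ for all $k\ge A_j$. Induction now gives

$$\Delta_{A_j+n}\le\bar\Delta_je^{-R_n}\qquad(n\ge0).\tag{12}$$

At time $A_j$, the distance remaining to $s_{j+1}$ is at least $2^{j-1}\delta_j$. With $c_3=(8\mu\kappa_Q^2\gamma_{inc})^{-1}$, it follows that

$$\sum_{i<n}e^{-R_i}<c_3\delta_j4^j\quad\Longrightarrow\quad A_j+n<T_{\epsilon_j}.\tag{13}$$

*Many excursions are needed.* Let $\beta\le\beta_c$ and $n_j=\lceil\delta_j^24^j\rceil$. If $\beta=0$, every excursion has $L=Y=V=1$. In all cases, Markov's inequality gives

$$\mathbb P(V_1+\dots+V_{n_j}\ge c_3\delta_j4^j)\le C\delta_j,$$

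which is summable. Thus, almost surely for all large $j$, every iteration of the first $n_j$ excursions precedes $T_{\epsilon_j}$. By (3) and (12),

$$T_{\epsilon_j}\ge\sum_{i\le n_j}L_i,\qquad W_{\epsilon_j}\ge c\,\Lambda_{\epsilon_j}\epsilon_j^{-2}\sum_{i\le n_j}Y_i.\tag{14}$$

*(i).* The inequalities $L_i,Y_i\ge1$ prove the iteration bound and the case $\theta>2$.

If $\theta<2$, Lemma 5.2 gives, for large $j$,

$$\mathbb P\Bigl(\max_{i\le n_j}Y_i\le(\delta_jn_j)^{2/\theta}\Bigr)\le e^{-c/\delta_j}\le C\delta_j.$$

If $\theta=2$, let $\bar y=\mathbb E[Y\wedge\sqrt{n_j}]$. Lemma 5.2 gives $\bar y\ge1\vee c\log n_j$. The truncated variable has variance at most $\sqrt{n_j}\,\bar y$, so Chebyshev's inequality gives

$$\mathbb P\Bigl(\sum_{i\le n_j}Y_i<n_j\bar y/2\Bigr)\le4/\sqrt{n_j}.$$

Both failure probabilities are summable in $j$. Apply Borel–Cantelli in (14), noting that $\log n_j\ge cj$ for large $j$.

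*(ii).* By Lemma 5.2(ii), each of the events

$$\max_{i\le n_j}L_i\le(\delta_jn_j)^2,\qquad\max_{i\le n_j}H_i\le\delta_jn_j$$

has probability at most $e^{-c/\delta_j}$ for large $j$. Use Borel–Cantelli, (14) and $Y_i\ge e^{2H_i}$.

*(iii).* Here $m'(0)>0$, so $m(-s)<1$ for some $s\in(0,1]$. Since $e^{-R_n}\le e^{-s\Sigma_n}$, the full series $\sum_ne^{-R_n}$ has finite mean. It is at least $c_3\delta_j4^j$ with probability at most $Cj^24^{-j}$. By Borel–Cantelli and (13), $T_{\epsilon_j}=\infty$ for all large $j$.

*(iv).* Assumption 4 remains true when $\beta$ is lowered, so take $\beta=\beta_2$. The noise cancels in differences, so $K=0$. Fix a large $j$. If $\mathbb P(A_j=\infty)>0$, there is nothing to prove. Otherwise (3), (12), (13) and $R_n\ge\Sigma_n$ give

$$\mathbb EW_{\epsilon_j}\ge c\sum_{n\ge0}\mathbb E\Bigl[e^{2\Sigma_n}\mathbf 1\Bigl\{\sum_{i<n}e^{-\Sigma_i}<c_3\delta_j4^j\Bigr\}\Bigr].$$

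Because $m(2)=1$, the factor $e^{2\Sigma_n}$ is the likelihood ratio of a walk with i.i.d. increments of mean $m'(2)>0$. Under that law, $\sum_{i\ge0}e^{-\Sigma_i}$ is almost surely finite. For $j$ large enough, every term of the displayed series is therefore at least $1/2$. Monotonicity of $W_\epsilon$ in $\epsilon$ finishes the proof. ∎

**Corollary 7.2 (the exact exponent).** Let the sketches be identically distributed with $\beta_*<\beta_c$, and evaluate $\theta$ at $\beta_*$. Under Assumptions 1 and 2, almost surely,

$$\limsup_{\epsilon\downarrow0}\frac{\log W_\epsilon}{\log(1/\epsilon)}\le\max\Bigl\{4,\,2+\frac4\theta\Bigr\}.$$

On (10) with $\delta_j=j^{-2}$, the limit exists and equals the right side. If instead $\beta_*=\beta_c$ and the sketches take finitely many values, then on that function $W_\epsilon=\exp(\epsilon^{-2+o(1)})$ almost surely.

*Proof.* Combine Proposition 3.1 with Theorems 6.2 and 7.1. In the first case, let $\beta\downarrow\beta_*$ along a sequence in the upper bound. Monotonicity extends the lower bounds from $\epsilon_j$ to all small $\epsilon$. ∎

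*Remark 1 (no further factor can be gained).* Let $h(\epsilon)>0$ tend to zero, and let $q$ be the largest power of $\delta_j$ in the relevant part of Theorem 7.1. Choose increasing indices $j_i$ with $h(\epsilon_{j_i})\le2^{-i(q+1)}$. Set $\delta_{j_i}=2^{-i}\vee j_i^{-2}$, and $\delta_j=j^{-2}$ elsewhere. This sequence is summable, and $\delta_{j_i}^q/h(\epsilon_{j_i})\to\infty$. Hence no $o(\cdot)$ in Table 1 can be replaced by $O(h(\epsilon)\,\cdot)$. The first row cannot be improved for any bounded sketches, since Assumption 4 always holds with $\beta=0$.

*Remark 2 (doubling and halving).* For $\gamma_{inc}=2$ and $\gamma_{dec}=1/2$, we have $\theta=\log_2((1-\beta_*)/\beta_*)$. Section 3.1 then gives the following worst cases for $d\ge2$.

| sketch | almost sure sample count |
|---|---|
| Haar, any $p\ge1$ | $\epsilon^{-4+o(1)}$ |
| Rademacher or one-entry hashing, $p\ge3$ | $\epsilon^{-4+o(1)}$ |
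| the same, $p=2$ | $\epsilon^{-2-4/\log_23+o(1)}$, exponent about $4.52$ |
| the same, $p=1$ | $\exp(\epsilon^{-2+o(1)})$ |
| coordinates, $p=2d/3$ | $\epsilon^{-6+o(1)}$ |
| coordinates, $p<d/2$ | infinite for small $\epsilon$ |

## 8 Large subspaces: the cost of reuse

Set $\kappa_*=\kappa_{fcd}(1-\eta)$, fix any $\ell\ge48\Delta_{\max}/\kappa_*$, and define

$$c_4=\frac1\mu\vee\frac{32\kappa_H}{\kappa_*},\qquad c_5=\frac{\kappa_s^2}{32c_4^2\ell^2}.$$

Let $Z$ be the smooth centered Gaussian field on $\mathbb R^d$ with covariance $e^{-\|x-y\|^2/2}$. A replication is an independent copy of $Z$, and

$$F(x,Z)=\tfrac12\|x\|^2+\sigma_0Z(x/\ell).\tag{15}$$

Error increments are Gaussian with standard deviation at most $\sigma_0\|x-y\|/\ell$. Assumption 2 therefore holds in every dimension with $\kappa_{Lg}=1$, $v_F=\sigma_0^2$ and $b_D=\sigma_D=\sigma_0/\ell$.

**Theorem 8.1 (the inflation must reach order $p_k$).** Run the algorithm on (15), with sketches having orthonormal columns and any solver satisfying Assumption 1. Suppose $\epsilon\le\kappa_{fcd}\Delta_0/8$ and $\|x_0\|>\epsilon$. If $\lambda_k\le c_5p_k$ for all $k<n$, then

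$$\mathbb P(T_\epsilon\le n)\le C\sum_{k<n}e^{-cp_k}.$$

The constants depend only on $\ell$, $\kappa_{fcd}$ and the algorithm's scalar parameters.

*Proof.* Fix $k<n$, condition on $\mathcal F_{k-1}$ and $Q_k$, and drop the index $k$. Suppose $\Delta\ge\Delta_0$. We show that, outside an event of probability $Ce^{-cp}$, the iteration succeeds and its trial point has norm greater than $\epsilon$. A success preserves $\Delta\ge\Delta_0$, so a union bound then proves the theorem. By enlarging $C$, we may assume that $p$ exceeds any fixed constant.

*The sample size.* Put $n^*=\lfloor\sigma_0^2p/(4c_4^2\ell^2\Delta^2)\rfloor$. For large $p$, rounding loses at most a factor of two. Hence $n^*\ge cp$ and $n^*\kappa_s^2\Delta^2/\lambda\ge4\sigma_0^2$.

At each design point, the sample variance of $n^*$ replications has the law of $\sigma_0^2\chi^2_{n^*-1}/n^*$. It exceeds $4\sigma_0^2$ with probability at most $e^{-n^*/2}$. Thus $N\le n^*$ except with probability $(2p+1)e^{-n^*/2}$. With $\Upsilon=\sigma_0/(\ell\sqrt N)$, the event $N\le n^*$ implies

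$$\tfrac12\Upsilon\sqrt p\ge c_4\Delta.\tag{16}$$

*The averaged field.* For each $j$, the event $\{N=j\}$ depends only on the deviations of the first $j$ replications from their mean. For Gaussian fields, these deviations are independent of the mean field. Therefore

$$\tilde Z(u)=N^{-1/2}\sum_{j\le N}Z_j(X/\ell+Qu),\qquad u\in\mathbb R^p,$$

is independent of $N$. It is centered Gaussian with covariance $e^{-\|u-u'\|^2/2}$, and

$$\bar F(s)=f(X+Qs)+\Upsilon\ell\,\tilde Z(s/\ell).$$

Put $h=\Delta/\ell\le\kappa_*/48$, $y=Q^\top X$ and $z_i=(\tilde Z(he_i)-\tilde Z(-he_i))/(2h)$. Then $\hat G=y+\Upsilon z$. The covariance formula shows that the $z_i$ are independent, with variance $(1-e^{-2h^2})/(2h^2)\in[1-h^2,1]$.

Among balls of a given radius, the one centered at the origin has the largest centered Gaussian measure (Anderson's inequality). Condition on $N$, and use this fact with the chi-square and normal tail bounds. Outside an event of probability $2e^{-cp}$,

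$$\|\hat G\|\ge\tfrac12\Upsilon\sqrt p,\qquad z^\top y\le\tfrac1{32}\kappa_{fcd}\sqrt p\,\|y\|.\tag{17}$$

*The nonlinear remainder.* Let $\mathcal R(u)=\tilde Z(u)-\tilde Z(0)-z^\top u$. For unit vectors $w,w'$, the derivative $\partial_w\partial_{w'}\tilde Z$ has variance $1+2(w^\top w')^2\le3$. For $\|u\|\le h$, write

$$\partial_w\mathcal R(u)=\bigl[\partial_w\tilde Z(u)-\partial_w\tilde Z(0)\bigr]+\sum_iw_i\bigl[\partial_i\tilde Z(0)-z_i\bigr].$$

The first bracket has $L^2$ norm at most $\sqrt3h$. Each bracket in the sum has norm at most $\sqrt3h/2$, since $z_i$ averages $\partial_i\tilde Z$ over $[-he_i,he_i]$. The brackets in the sum are uncorrelated: reflection in coordinate $i$ preserves the law of $\tilde Z$, negates the $i$th bracket and fixes the others. Hence

$$\|\mathcal R(u)-\mathcal R(u')\|_{L^2}\le3h\|u-u'\|\qquad(\|u\|,\|u'\|\le h).$$

The right side is the increment norm of the linear field $3h\,g^\top u$, with $g$ standard normal in $\mathbb R^p$. The Sudakov–Fernique inequality therefore gives $\mathbb E\sup_{\|u\|\le h}\mathcal R(u)\le3h^2\sqrt p$. The variances are at most $9h^4$. By the Borell–TIS inequality, the supremum exceeds its mean by $t$ with probability at most $e^{-t^2/(18h^4)}$. (See [1, Chapter 2] for both inequalities.) Except with probability $e^{-p/2}$, then,

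$$\sup_{\|u\|\le h}\mathcal R(u)\le6h^2\sqrt p.\tag{18}$$

*The step is accepted.* Assume (16)–(18). Write $s=\hat S$ and $\Pi=\kappa_{fcd}\|\hat G\|\Delta$. We have $\|\hat G\|\ge c_4\Delta$. Consequently

$$\mu\|\hat G\|\ge\Delta,\qquad\kappa_H\Delta^2\le(1-\eta)\Pi/32,\qquad-\hat M(s)\ge\Pi/2.$$

Moreover,

$$\begin{aligned}\bar F(s)-\bar F(0)-\hat M(s)&=\tfrac12\|s\|^2-\tfrac12s^\top\hat Hs+\Upsilon\ell\,\mathcal R(s/\ell)\\&\le\kappa_H\Delta^2+12h\|\hat G\|\Delta\\&\le(1-\eta)\bigl(\tfrac1{32}+\tfrac14\bigr)\Pi\\&\le-(1-\eta)\hat M(s).\end{aligned}$$

Both acceptance tests hold.

*The step misses the target.* Suppose $\|X+Qs\|\le\epsilon$. Then $\|y+s\|\le\epsilon\le\kappa_{fcd}\Delta/8$, and so $\|y\|\le2\Delta$. By (17),

$$-\hat G^\top s\le\|y\|^2+\Upsilon z^\top y+\epsilon\|\hat G\|\le\tfrac18\Pi+\tfrac18\Pi+\tfrac18\Pi.$$

But the Cauchy decrease gives $-\hat G^\top s\ge\Pi/2-\kappa_H\Delta^2/2\ge31\Pi/64$. This is a contradiction. ∎

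**Corollary 8.2 (exponential burn-in).** For the problem, sketches, solver, tolerance and starting point of Theorem 8.1, let $p_k=p$. With probability at least $1-Ce^{-cp}$,

$$T_\epsilon\ge\Bigl\lfloor\exp\bigl((c_5p/\lambda_0)^{1/(1+\epsilon_\lambda)}\bigr)\Bigr\rfloor.$$

This includes the full-space method, with $Q_k=I_d$ and $p=d$.

*Proof.* Let $n$ be one less than the right side. Then $\lambda_k\le c_5p$ for $k<n$. Since $\log(n+1)=o(p)$, the factor $n$ in Theorem 8.1 is absorbed by adjusting $c$ and $C$. ∎

The guarantee in Lemma 4.1(i) begins at an index of order $\exp((2p/(r\lambda_0))^{1/(1+\epsilon_\lambda)})$. Corollary 8.2 matches this up to the constant in the exponent. The next result shows that the problem (15) is not hard in itself.

**Proposition 8.3 (two polynomial alternatives).** On (15), hold $\epsilon\le1/2$, $\|x_0\|$, $\ell$ and all scalar parameters fixed, and let $d\to\infty$.

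(i) With Haar sketches and $p_k=1$, we have $\mathbb ET_\epsilon=\widetilde O(d)$ and $\mathbb EW_\epsilon=\widetilde O(d^2)$.

(ii) Take $Q_k=I_d$, but compute the observed decrease in Step 5 on $N_k$ new replications shared by the incumbent and the trial point. Then $\mathbb P(T_\epsilon\le d^{1+\delta})\to1$ for every $\delta>0$.

*Proof.* Part (i) is Theorem 6.3 with $\beta=\beta_2/2$ and $\alpha=\beta/\sqrt d$.

For (ii), redefine $\mathcal U_k$ to require an error of at most $\kappa\Delta_k^2$ in the $2d$ paired design differences and in the new trial difference. Lemma 4.1(ii) and (iii) remain valid, and hence so do Lemmas 4.2 and 6.1.

Given the past and $N_k$, each design error is centered Gaussian, by the independence shown in the proof of Theorem 8.1. The trial error is centered Gaussian given the model stage. By (3), all these variances are at most $\kappa_s^2\Delta_k^4/(\ell^2\lambda_k)$. Thus $\mathbb P(\mathcal U_k^c)\le(4d+2)e^{-c\lambda_k}$.

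Since $e^{-c\lambda_k}$ decays faster than any power of $k$, we get $\mathbb P(K>d^{\delta/3})\to0$. Lemma 6.1(ii), with $\alpha=1$ and $J_n=0$, gives $T_\epsilon\le C(1+K)^2d\epsilon^{-2}$. ∎

*Remark 3 (scope).* The variant in (ii) follows the fresh-evaluation scheme of Part I. It uses $2d+3$ batches of size $N_k$ per iteration in place of $2d+2$. On (15), saving that one batch turns a nearly linear iteration count into $\exp(\Omega(d^{1/(1+\epsilon_\lambda)}))$.

This comparison holds the parameters fixed as the dimension grows, as Part II does for the trust-region and sampling constants. Taking $\lambda_0\ge Cp$ removes the burn-in and multiplies the floor (3) by a factor of order $p$. Other dimension-dependent choices, such as a smaller $\mu$, change $c_5$, and we do not claim an exponential lower bound for them.

## 9 Concluding remarks

For identically distributed bounded sketches with $\beta_*<\beta_c$, the worst-case sample exponent depends only on $\beta_*$ and the two update factors. Growth of the subspace is unnecessary once $\beta_*<\beta_2$, and a single Haar direction meets that condition. Above $\beta_2$, the algorithm itself loses a power of $\epsilon$, even though its iteration exponent remains $2$ until $\beta_c$.

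Reuse limits the subspace from the other side. With the remaining parameters fixed, an inflation of order $p_k$ is necessary on (15), and Part II shows that it is sufficient for accuracy. This is a rigorous reason to prefer small subspaces under a logarithmic inflation. We have not tested whether it explains the preference observed in experiments.

The lower bounds of Section 7 use an objective whose gradient keeps a fixed direction. The exact rates for discrete sketches on generic strongly convex objectives remain open.
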